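# Minimax Sample Complexity of Bounded-Horizon Risk-Constrained MDPs: Nearly Quadratic for Markov Policies, Nearly Linear with State Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning algorithms for a conditional value-at-risk (CVaR) constraint or a chance constraint either search over Markov policies or augment the state with the accumulated cost. We show that this choice changes the sample complexity, and that the smaller policy class is the harder one to learn. We consider tabular Markov decision processes with $n$ states, $m$ actions, hitting time at most $T$, known normalized costs, a simulator, and one constraint at tail level $\tau\le 1/2$. Objective and constraint must both be met to a small accuracy $\epsilon$. With state augmentation and $3\le T\le n/2$, the minimax number of samples is $\tilde\Theta(nmT/(\tau\epsilon^2))$. For Markov policies it is $\tilde\Theta(n^2m/(\tau\epsilon^2))$ once $T$ is at least of order $\log_m n$, even though the learner competes only with Markov policies. At fixed $\epsilon$ and $\tau$, a nearly quadratic lower bound holds for all policies with at most $1/(200\epsilon)$ memory states, whereas $O(T/\epsilon)$ memory states give the nearly linear rate. For Markov policies, small $\tau$ and logarithmic horizon, it also survives any constant-factor relaxation of the constraint.

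## 1. Introduction

In a risk-constrained Markov decision process (MDP), one minimizes an expected cumulative cost while keeping the tail of a second cumulative cost under control. Chow, Ghavamzadeh, Janson and Pavone (2018) developed reinforcement learning (RL) algorithms for two such constraints, a CVaR constraint and a chance constraint. Their policy gradient method searches over Markov policies on the original state space. Their actor-critic methods add to the state a variable that tracks the constraint cost. The guarantees in that work are asymptotic and local. They leave open how much data is needed to solve these problems, and whether the choice between the two designs affects the answer.

*State Augmentation*: Optimal policies for percentile criteria generally depend on the cost accumulated so far (Bäuerle and Ott, 2011). Markov policies are nevertheless widely used, for instance by Tamar et al. (2015), because they are simple to represent and deploy. It is natural to regard this as a trade of optimality for ease of learning. We show that the restriction can make learning much harder, even on instances where a Markov policy is optimal.

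*Sample Complexity of RL*: Given a simulator, the number of samples needed for risk-neutral control is linear in the number of states, up to logarithms (Azar et al., 2013). The same holds under an expected-cost constraint (Vaswani et al., 2022). One can therefore act well long before the transition matrix can be estimated. For a CVaR objective, Wang et al. (2023) and Chen (2026) obtain regret bounds with near-minimax leading terms using augmented states. Chávez and Li (2026) study the sample complexity of static risk measures, also through augmentation, and Lu and Yi (2026) study the learning of chance-constrained MDPs. A quadratic dependence on the number of states is known for reward-free exploration, where one data set must serve every reward function (Jin et al., 2020). In our setting the costs are fixed and known.

*Paper Contributions*: We use the bounded-hitting-time model of Chow et al., with $n$ states, $m\ge2$ actions and horizon $T$. Costs are known and normalized, transitions are sampled from a simulator, and there is one constraint. The tail level is $\tau\le1/2$, and the tolerance in both objective and constraint is $\epsilon\le1/200$. Each result holds for CVaR constraints and for chance constraints.

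1. For $3\le T\le n/2$, learning the best history-dependent policy takes $\tilde\Theta(nmT/(\tau\epsilon^2))$ samples. A polynomial-time algorithm attains this rate with $O(T\epsilon^{-1}\log(1/\tau))$ memory states (Theorem 4).
2. For large $n$ and $T\ge2\lceil\log_mn\rceil+4$, learning the best Markov policy takes $\tilde\Theta(n^2m/(\tau\epsilon^2))$ samples (Theorem 5). This is our main result. Up to logarithms, the cost is proportional to the number of entries of the transition matrix.
3. Under the same conditions and at fixed $\epsilon$, nearly quadratically many samples are needed by every learner whose output has at most $1/(200\epsilon)$ memory states, even if it competes only with Markov policies (Theorem 6).
4. For every constant $\kappa$, if $\tau$ is small enough and the horizon is of order $\kappa\log_mn$, a Markov learner needs nearly quadratically many samples even to meet the constraint within a factor $\kappa$ (Theorem 7).

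To our knowledge, no statistical separation between Markov and augmented policies was previously known for these problems. It resembles the separation of proper from improper multiclass learning by Daniely and Shalev-Shwartz (2014).

The proofs use several known ideas. The lower bounds rely on moment matching and Poissonization, as developed for estimating properties of distributions (Valiant and Valiant, 2011; Wu and Yang, 2016; Jiao et al., 2018). Our interpolation nodes are modeled on those of Špalek (2008). The upper bounds use the rounding of monotone value functions (Halman et al., 2009), a grid of Lagrange multipliers (Vaswani et al., 2022), and the reuse of sampled transitions across policies (Kearns et al., 1999; Ng and Jordan, 2000).

Section 2 states the problem. Sections 3 and 4 treat augmented and Markov policies, and Section 5 extends the lower bound. Section 6 concludes. Upper bounds are proved in Appendix A and lower bounds in Appendix B.

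## 2. Preliminaries

### 2.1 Notation

An MDP has states $\{1,\dots,n,x_{\rm Tar}\}$, actions $\{1,\dots,m\}$, an initial state $x^0$, a transition kernel $P$, a cost $C(x,a)\ge0$ and a constraint cost $D(x,a)$. The target $x_{\rm Tar}$ is absorbing and cost-free. Write

$$\mathcal G=\sum_k C(x_k,a_k),\qquad \mathcal J=\sum_kD(x_k,a_k),\qquad V(\mu)=\mathbb E^\mu[\mathcal G].$$

**Assumption 1 (Bounded Hitting Time and Normalization).** From every state and under every stationary policy, the target is reached within $T$ steps almost surely. Every possible trajectory from $x^0$ has $\mathcal G\le1$. In the CVaR problem it also has $0\le\mathcal J\le1$.

Applying the assumption to the uniform policy shows that the graph of possible transitions has no cycle outside the target. Let $h(x)\le T$ be the length of the longest path from $x$ to the target.

If the state determines the time step, a discount factor can be absorbed into $C$ and $D$. All our hard instances have this property.

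**Definition 2 (Policy Classes).** $\Pi_{\rm all}$ is the class of randomized history-dependent policies, and $\Pi_{\rm Mar}$ is the class of randomized Markov policies $\mu(a|x)$. An *$M$-state controller* has a memory $z\in\{1,\dots,M\}$ with a given initial value. Its action is a function of $(x,z)$, and its next memory is a function of $(x,z,x')$. The class $\Pi_M$ consists of mixtures of $M$-state controllers, with the controller drawn once at the start.

No transient state is visited twice, so the coins of a randomized controller can be tossed in advance. Thus $\Pi_M$ includes randomized controllers, and $\Pi_{\rm Mar}\subseteq\Pi_1$ in law.

### 2.2 Problem Statement

Fix a tail level $\tau\in(0,1/2]$. The problem is

$$\min_\mu V(\mu)\quad\text{subject to}\quad\rho(\mu)\le\beta. \tag{1}$$

In the *CVaR-constrained* problem, $\beta\in[0,1]$ and, following Rockafellar and Uryasev (2000),

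$$\rho(\mu)=\mathrm{CVaR}_{1-\tau}(\mathcal J)=\min_{\nu\in[0,1]}\Big\{\nu+\tfrac1\tau\mathbb E^\mu[(\mathcal J-\nu)^+]\Big\}.$$

In the *chance-constrained* problem, $\beta=1$ and $\rho(\mu)=\mathbb P^\mu(\mathcal J\ge t)/\tau$ for a given threshold $t$. The constraint then reads $\mathbb P^\mu(\mathcal J\ge t)\le\tau$.

The learner knows everything except $P$. It chooses pairs $(x,a)$ adaptively and receives independent samples from $P(\cdot|x,a)$.

**Definition 3 (Sample Complexity).** $\mathsf N(\Pi\to\Pi')$ is the smallest number of samples with which some learner achieves the following. On every instance in which $\Pi$ contains a feasible policy, it returns, with probability at least $9/10$, a policy $\hat\mu\in\Pi'$ satisfying

$$\rho(\hat\mu)\le\beta+\epsilon,\qquad V(\hat\mu)\le\inf\{V(\mu):\mu\in\Pi,\ \rho(\mu)\le\beta\}+\epsilon .$$

Throughout, $n,m\ge2$ and $0<\epsilon\le1/200$. The symbols $c_0,c_1,c_2$ denote positive absolute constants. Every theorem is stated under Assumption 1 and holds for each of the two constraints.

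### 2.3 A Common Formulation

Both risks can be written as

$$\rho(\mu)=\min_{\nu\in\mathcal N}H(\mu,\nu),\qquad H(\mu,\nu)=\nu+\tfrac1\tau\mathbb E^\mu[u_\nu(\mathcal J)],$$

where $u_\nu:\mathbb R\to[0,1]$ is nondecreasing. For CVaR, take $\mathcal N=[0,1]$ and $u_\nu(s)=\min\{1,(s-\nu)^+\}$. For the chance constraint, take $\mathcal N=\{0\}$ and $u_0(s)=\mathbf 1\{s\ge t\}$.

Let $1/\eta\ge10$ be an integer and put $\mathcal N_\eta=\mathcal N\cap\eta\mathbb Z$. Rounding a minimizer upward shows that every $\mu$ has a $\nu\in\mathcal N_\eta$ with

$$H(\mu,\nu)\le\rho(\mu)+\eta,\qquad \mathbb E^\mu[u_\nu(\mathcal J)]\le\tau\rho(\mu). \tag{2}$$

## 3. Learning with State Augmentation

For $\lambda\in[0,1]$ and $\nu\in\mathcal N_\eta$, consider the scaled Lagrangian

$$\mathcal L(\mu)=(1-\lambda)\tau V(\mu)+\lambda\,\mathbb E^\mu[u_\nu(\mathcal J)].$$

We minimize it in an empirical model $\hat P$, rounding values upward to the grid

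$$\mathcal V=\big\{\min\{1,\ \tau((1+\zeta)^i-1)\}:i=0,1,\dots\big\},\qquad\zeta=\frac{\eta}{T+1}.$$

Let $[y]$ be the smallest grid point that is at least $\min\{y,1\}$, and put $\bar C=(1-\lambda)\tau C$. With $s$ denoting the accumulated constraint cost, define $W(x_{\rm Tar},s)=[\lambda u_\nu(s)]$ and

$$W(x,s)=\Big[\min_a\Big\{\bar C(x,a)+\sum_{x'}\hat P(x'|x,a)\,W\big(x',s+D(x,a)\big)\Big\}\Big]. \tag{3}$$

Each $W(x,\cdot)$ is a nondecreasing step function. For each value $v$ that it takes, choose a representative $\bar s(x,v)$ in $\{s:W(x,s)=v\}$ at which all the functions $s\mapsto W(x',s+D(x,a))$ attain their maxima over that set. Such a point exists because these functions are nondecreasing, finitely many, and take finitely many values.

The controller $\mu_{\lambda,\nu}$ has memory $v\in\mathcal V$, initially $W(x^0,0)$. At $(x,v)$ it plays an action $a$ that minimizes (3) at $\bar s(x,v)$. On reaching $x'$ it sets its memory to $W(x',\bar s(x,v)+D(x,a))$.

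> **Algorithm 1: Rounded Dynamic Programming**
>
> 1. Draw $N$ samples from every pair $(x,a)$ and form $\hat P$.
> 2. Compute $\mu_{\lambda,\nu}$ for every $\nu\in\mathcal N_\eta$ and every $\lambda$ in a uniform grid of $[0,1]$ with spacing $1/\lceil1/(\eta\tau)\rceil$.
> 3. Evaluate these controllers on fresh samples and return the best approximately feasible mixture, as specified in Lemma 8.

**Theorem 4.** *(i) If $M\ge c_1T\epsilon^{-1}\log(1/\tau)$, then*

$$\mathsf N(\Pi_{\rm all}\to\Pi_M)\le c_1\frac{nmT}{\tau\epsilon^2}\log\frac{nmT}{\tau\epsilon}.$$

*Algorithm 1 attains this bound with $\mathrm{poly}(n,m,T,1/\tau,1/\epsilon)$ arithmetic operations.*

*(ii) If $3\le T\le n/2$, then $\mathsf N(\Pi_{\rm all}\to\Pi_{\rm all})\ge c_0\,nmT/(\tau\epsilon^2)$.*

For the chance constraint, part (i) allows arbitrary real costs $D$ and does not relax the threshold $t$.

The rate is nearly linear in $n$ because $W(x,\cdot)$ depends only on the part of the model that lies downstream of $x$. Each row of $\hat P$ is therefore applied only to a short list of vectors that are independent of it.

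## 4. Learning Markov Policies

The best Markov action at a state also depends on what lies upstream, since it depends on the conditional law of the accumulated cost given that state. This changes the rate.

**Theorem 5.** *If $n\ge c_1$ and $T\ge2\lceil\log_mn\rceil+4$, then*

$$c_0\frac{n^2m}{\tau\epsilon^2\log^3n}\le\mathsf N(\Pi_{\rm Mar}\to\Pi_1)\le\mathsf N(\Pi_{\rm Mar}\to\Pi_{\rm Mar})\le c_1\frac{nm\big(n\log m+\log(1/\epsilon)\big)}{\tau\epsilon^2}.$$

*The upper bound holds for all $n$ and $T$. The lower bound holds already with $C\equiv0$ and a feasible deterministic Markov policy.*

On the hard instances, a Markov policy is thus optimal for (1) among all policies. Yet finding a nearly feasible Markov policy costs about $n/T$ times as many samples as Algorithm 1 uses, up to logarithms.

The lower bound applies to every learner with Markov output, whatever its parameterization or running time. This includes the policy gradient method of Chow et al. It also bounds the number of sampled trajectories, because each trajectory of a hard instance contains just one unknown transition. The learner behind the upper bound is an exhaustive search.

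The proof of the lower bound has three steps.

1. The policy selects one of about $nm$ *candidate* actions. The candidate produces a random cost $b$ and leads to one of about $n$ states $j$. There the policy must choose an action suited to $b$.
2. An augmented policy remembers $b$, so it does about equally well with every candidate. A Markov policy must infer $b$ from $j$. Exactly one candidate makes $j$ appreciably informative about $b$.
3. We construct informative and uninformative transition laws that cannot be distinguished with substantially fewer than $n/(\tau\epsilon^2)$ samples. The learner must spend this many on a constant fraction of the candidates.

## 5. Extensions to Bounded Memory and Relaxed Constraints

### 5.1 Bounded Memory

A little memory does not remove the difficulty, even when the benchmark remains Markov.

**Theorem 6.** *If $1\le M\le1/(200\epsilon)$, $n\ge c_1M^5$ and $T\ge2\lceil\log_mn\rceil+4$, then*

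$$\mathsf N(\Pi_{\rm Mar}\to\Pi_M)\ge c_0\frac{n^2m}{\tau M^8\log^3n}.$$

For example, take $m\ge\sqrt n$ and $T=8$, and fix $\tau$ and $\epsilon$. By Theorems 4 and 6, the sample complexity falls from $\tilde\Omega(n^2m)$ to $\tilde O(nm)$ as $M$ passes from a small multiple of $1/\epsilon$ to a large one.

### 5.2 Relaxed Constraints

Nor is the difficulty caused by a tight tolerance. Call a policy *$\kappa$-feasible* if $\mathrm{CVaR}_{1-\tau}(\mathcal J)\le\kappa\beta$ in the CVaR problem, or if $\mathbb P(\mathcal J\ge\kappa t)\le\kappa\tau$ in the chance-constrained problem.

**Theorem 7.** *Let $\kappa\ge2$ be an integer and let $\tau\le(12\kappa)^{-3\kappa}/(6\kappa)$. There are $c,n_0>0$, depending only on $\kappa$ and $\tau$, such that the following holds for $n\ge n_0$ and $T\ge12\kappa(\lceil\log_mn\rceil+3)$.*

*Consider instances with $D\ge0$, positive $\beta$ and $t$, and a feasible Markov policy. Suppose that on each of them a learner returns, with probability at least $9/10$, a $\kappa$-feasible policy in $\Pi_1$ whose expected cost exceeds that of the best feasible Markov policy by at most $1/10$. Then the learner needs at least $c\,n^2m/\log^3n$ samples.*

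## 6. Conclusions and Future Work

For bounded-horizon tabular MDPs with a simulator and one percentile constraint, we determined the minimax sample complexity of augmented and of Markov policies, up to logarithms and in the horizon ranges of Theorems 4 and 5. State augmentation is usually introduced to obtain a Bellman equation. Our results show that it can also save a factor of about $n/T$ in samples.

Open questions include: 1) attaining the rate of Theorem 4 from trajectories alone, or without a bounded hitting time; 2) closing the gap of order $T\log(1/\tau)$ between the two memory thresholds; and 3) finding the exact logarithmic factors in Theorem 5.

## References

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

N. Bäuerle and J. Ott. Markov decision processes with average-value-at-risk criteria. *Mathematical Methods of Operations Research*, 74, 2011.

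C. Chávez and Y. Li. Sample complexity for Markov decision processes and stochastic optimal control with static risk measures. arXiv:2604.04795, 2026.

Y. Chen. Continuity-free near-minimax leading-order regret for CVaR-UCBVI. arXiv:2608.28960, 2026.

Y. Chow, M. Ghavamzadeh, L. Janson, and M. Pavone. Risk-constrained reinforcement learning with percentile risk criteria. *Journal of Machine Learning Research*, 18, 2018. arXiv:1512.01629.

A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.

N. Halman, D. Klabjan, M. Mostagir, J. Orlin, and D. Simchi-Levi. A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. *Mathematics of Operations Research*, 34, 2009.

J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 64, 2018.

C. Jin, A. Krishnamurthy, M. Simchowitz, and T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020.

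M. Kearns, Y. Mansour, and A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. *NIPS*, 1999.

C. Lu and H. Yi. Learning chance-constrained MDPs with Bellman distributional certificates. arXiv:2609.30856, 2026.

A. Y. Ng and M. I. Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. *UAI*, 2000.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2, 2000.

R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

A. Tamar, Y. Glassner, and S. Mannor. Optimizing the CVaR via sampling. *AAAI*, 2015.

G. Valiant and P. Valiant. The power of linear estimators. *FOCS*, 2011.

S. Vaswani, L. F. Yang, and C. Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. *NeurIPS*, 2022.

K. Wang, N. Kallus, and W. Sun. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. *ICML*, 2023.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62, 2016.

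## Appendix A. Proofs of the Upper Bounds

We use the following consequence of Bernstein's inequality. If $\hat Y$ is the average of $N$ independent copies of $Y\in[0,1]$ and $\eta\le1/2$, then with probability at least $1-2e^{-\iota}$,

$$|\hat Y-\mathbb EY|\le\sqrt{\frac{2\iota\operatorname{Var}Y}N}+\frac{2\iota}{3N}\le\eta\operatorname{Var}Y+\frac{\iota}{\eta N}. \tag{4}$$

### A.1 Selecting a Mixture

**Lemma 8.** *Let $\Pi_0$ be a finite set of deterministic policies and $\mathcal K$ a compact set of mixtures over $\Pi_0$. Suppose that some $\mu\in\mathcal K$ has $\rho(\mu)\le\beta'$, where $\beta'\le2$ is given. With $O(\tau^{-1}\eta^{-2}\log(|\Pi_0|/\eta))$ samples per state-action pair, one can select $\hat\mu\in\mathcal K$ such that, with probability at least $19/20$,*

$$\rho(\hat\mu)\le\beta'+10\eta,\qquad V(\hat\mu)\le V(\mu)+4\eta\ \text{ for every such }\mu .$$

**Proof.** The $i$-th samples of all pairs together define a deterministic MDP. Since no transient state repeats, running a fixed policy in it produces a trajectory with the true law. Thus $N$ samples per pair give $N$ independent trajectories for each member of $\Pi_0$.

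Apply (4) to $\mathcal G$ and to $u_\nu(\mathcal J)$ for all $\nu\in\mathcal N_\eta$, using $\operatorname{Var}Y\le\mathbb EY$ and $N\ge\iota/(\tau\eta^2)$. A union bound gives estimates satisfying

$$|\hat V-V|\le2\eta,\qquad|\hat H-H|\le\eta(H+1)$$

on $\Pi_0$. These inequalities extend to mixtures by linearity.

Minimize $\hat V$ over $\mathcal K\times\mathcal N_\eta$ subject to $\hat H\le\beta'+5\eta$. By (2), every $\mu$ in the statement is admissible for some $\nu$, which gives the bound on $V(\hat\mu)$. The selected pair has $(1-\eta)H\le\beta'+6\eta$. Hence $H\le4$, and so $H\le\beta'+10\eta$. ∎

**Proof of the upper bound in Theorem 5.** Let $\Pi_0$ be the set of $m^n$ deterministic Markov policies. Let $\mathcal K$ be the set of product distributions over $\Pi_0$, which represent exactly the randomized Markov policies. Apply Lemma 8 with $\beta'=\beta$ and $\eta=1/\lceil10/\epsilon\rceil$. ∎

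### A.2 Proof of Theorem 4(i)

We first show that each controller nearly minimizes its Lagrangian, and then pass to the constrained problem. Note that $|\mathcal V|=O(T\eta^{-1}\log(1/\tau))$ and

$$y\le[y]\le y+\zeta(y+\tau)\qquad(0\le y\le1). \tag{5}$$

**Step 1 (Concentration).** Fix $(\lambda,\nu)$ and $(x,a)$. Write $Pf$, $\hat Pf$ and $\operatorname{Var}f$ for the true mean, empirical mean and true variance of $f$ at the next state.

Consider the vectors $f=W(\cdot,s)$, $s\in\mathbb R$, restricted to the support of $P(\cdot|x,a)$. By acyclicity, this family is independent of the samples at $(x,a)$. By monotonicity in $s$, it has at most $(n+1)|\mathcal V|$ members.

Take $N=\lceil T\iota/(\tau\eta^2)\rceil$ with $\iota=O(\log(nmT/(\tau\eta)))$. By (4) and a union bound, with probability at least $19/20$,

$$|\hat Pf-Pf|\le\eta\operatorname{Var}f+\Delta,\qquad\Delta=\eta\tau/T,$$

for all these vectors, all pairs, and all $(\lambda,\nu)$ on the grid. We work on this event.

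Put $\phi(v)=v-\eta v^2$ and $\psi(v)=v+2\eta v^2$. On $[0,1]$ their derivatives lie in $[1-2\eta,1]$ and $[1,1+4\eta]$, respectively. Moreover, $P\phi(f)=\phi(Pf)-\eta\operatorname{Var}f$ and $P\psi(f)=\psi(Pf)+2\eta\operatorname{Var}f$. The variance terms therefore absorb the sampling error:

$$P\phi(f)\le\phi(\hat Pf)+\Delta,\qquad\psi(\hat Pf)\le P\psi(f)+2\Delta. \tag{6}$$

**Step 2 (Loss of the Controller).** Under $\mu_{\lambda,\nu}$, the true accumulated cost $s$ and the memory $v$ always satisfy $W(x,s)\le v$. This holds initially, and it is preserved by monotonicity and the choice of $\bar s(x,v)$.

Let $U\le1$ be the expected remaining loss, consisting of the future costs $\bar C$ and the terminal cost $\lambda u_\nu(\mathcal J)$. We claim that

$$(1-2\eta)U\le\phi(v)+h(x)\Delta .$$

This is clear at the target, where $U\le v$, and when $v=1$. Otherwise $v\ge\bar C+\hat Pf$, where $f$ is the vector of next memory values. Induction on $h(x)$ and (6) give

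$$(1-2\eta)U\le(1-2\eta)\bar C+\phi(\hat Pf)+h(x)\Delta\le\phi(v)+h(x)\Delta .$$

Consequently,

$$(1-2\eta)\,\mathcal L(\mu_{\lambda,\nu})\le W(x^0,0)+\eta\tau. \tag{7}$$

**Step 3 (Comparison with an Arbitrary Policy).** By (5), $\psi([y])+\tau\le(1+2\zeta)(\psi(y)+\tau)$ for $y\in[0,1]$. Combine this with (3) and (6). For every action $a$, with $f=W(\cdot,s+D(x,a))$,

$$\psi(W(x,s))+\tau\le(1+2\zeta)\big((1+4\eta)\bar C(x,a)+P\psi(f)+\tau+2\Delta\big).$$

At the target, the left side is at most $(1+2\zeta)((1+4\eta)\lambda u_\nu(s)+\tau)$. Iterate along any $\mu\in\Pi_{\rm all}$ and use $(1+2\zeta)^{T+1}\le e^{2\eta}$ to obtain

$$W(x^0,0)+\tau\le e^{2\eta}\big((1+4\eta)\mathcal L(\mu)+\tau+2\eta\tau\big).$$

Together with (7), this gives

$$\mathcal L(\mu_{\lambda,\nu})\le\mathcal L(\mu)+c_2\eta\tau\qquad\text{whenever }\mathcal L(\mu)\le\tau. \tag{8}$$

**Step 4 (The Constraint).** Let $\mu^*$ be feasible, and choose $\nu$ for it as in (2). Then $\mathcal L(\mu^*)\le\tau$ for every $\lambda$. By (8) and the spacing of the grid, for every $\lambda\in[0,1]$ some computed controller $\mu$ satisfies

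$$(1-\lambda)\tau\big(V(\mu)-V(\mu^*)\big)+\lambda\big(\mathbb E^\mu u_\nu(\mathcal J)-\mathbb E^{\mu^*}u_\nu(\mathcal J)\big)\le(c_2+2)\eta\tau .$$

The minimax theorem now yields a mixture $\bar\mu$ of the computed controllers with

$$V(\bar\mu)\le V(\mu^*)+(c_2+2)\eta,\qquad\rho(\bar\mu)\le\beta+(c_2+3)\eta .$$

Apply Lemma 8 to all mixtures of these controllers, with $\beta'=\beta+(c_2+3)\eta$ and $\eta=1/\lceil(c_2+13)/\epsilon\rceil$. This proves the sample bound.

Each step function in (3) is computed by merging polynomially many breakpoints. The selection in Lemma 8 is one linear program for each $\nu$. The number of operations is therefore polynomial. ∎

## Appendix B. Proofs of the Lower Bounds

We first bound the cost of finding one special source among many. We then construct two kinds of sources that are hard to distinguish, and finally embed them in MDPs. All distances between distributions are in total variation.

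### B.1 Searching Among Sources

**Lemma 9.** *Consider $Q$ sources, each emitting a random sequence. One source, chosen uniformly, has law $\mathbb P_1$. The others have law $\mathbb P_0$, and the sources are independent given this choice. Suppose that the laws of the first $\lfloor N_0\rfloor$ symbols under $\mathbb P_0$ and $\mathbb P_1$ are within distance $\xi$. An algorithm that adaptively reads at most $B$ symbols in total, each source in order, names the special source with probability at most*

$$\frac1Q+\xi+\frac B{QN_0}.$$

**Proof.** Let $E_i$ be the event that the algorithm names source $i$ or reads more than $N_0$ symbols from it. This event depends on source $i$ only through its first $\lfloor N_0\rfloor$ symbols. Its probability when $i$ is special thus exceeds its probability when no source is special by at most $\xi$. In the latter experiment, at most $1+B/N_0$ of the events $E_i$ occur. Averaging over $i$ completes the proof. ∎

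### B.2 Hiding the Dependence Between Cost and State

Let $\mathcal B$ be a set of $K\ge2$ *types*, and let $\mathsf U$ be uniform on $\mathcal B\times\{1,\dots,L\}$. For labels $\mathbf b=(b_1,\dots,b_L)\in\mathcal B^L$, let $\mathsf U_{\mathbf b}$ be uniform on the $L$ pairs $(b_j,j)$.

**Lemma 10.** *Let $\theta\in(0,1)$, $\eta\in(0,1/4]$, $p\in(0,1]$ and $L\ge K/\eta^3$. There are two random distributions on $\mathcal B\times\{1,\dots,L\}$, called blind and informative, with the following properties.*

1. *Every realization of the blind distribution is within $2\eta\theta$ of $\mathsf U$.*
2. *Every realization of the informative distribution is within $2\eta\theta$ of $(1-\theta)\mathsf U+\theta\mathsf U_{\mathbf b}$, for some labels whose empirical distribution is within $\eta$ of uniform.*
3. *Let a source draw its distribution once and then emit independent symbols. Each symbol is blank with probability $1-p$ and is otherwise sampled from that distribution. For the two kinds of sources, the laws of the first $\lfloor N_0\rfloor$ symbols are within $7\eta$, where*

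$$N_0=c_0\frac{\eta^5(1-\theta)L}{pK\theta^2\log^3L}.$$

**Proof.**

**Step 1 (Interpolation Weights).** Let $k=\lceil\log_2(L/\eta)\rceil$ and $R=1+4/\eta^2$. Take nodes $y_0=1$ and $y_i=Ri^2$ for $1\le i\le k$, and set

$$\omega_i=\prod_{l\ne i}\frac{y_l}{y_l-y_i}.$$

These are the Lagrange weights for evaluation at zero, so

$$\sum_{i=0}^k\omega_iy_i^d=0\qquad(1\le d\le k). \tag{9}$$

Clearly $\omega_0\ge1$. For $i\ge1$,

$$|\omega_i|=\frac1{Ri^2-1}\prod_{\substack{1\le l\le k\\l\ne i}}\frac{l^2}{|l^2-i^2|}=\frac1{Ri^2-1}\cdot\frac{2(k!)^2}{(k-i)!\,(k+i)!}\le\frac2{(R-1)i^2}.$$

Hence $\sum_{i\ge1}|\omega_i|\le\eta^2$.

**Step 2 (The Two Distributions).** Let $\bar e\in\mathbb R^{\mathcal B}$ be the uniform probability vector, and let $e_b$ be the coordinate vectors. Independently for each $j$, draw a uniform label $b_j$ and an independent level $I_j$ with

$$\mathbb P(I_j=i)=\frac{|\omega_i|}{Zy_i},\qquad Z=\sum_{i=0}^k\frac{|\omega_i|}{y_i}\ge1 .$$

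In the informative case, put $v_j=e_{b_j}$ if $\omega_{I_j}>0$ and $v_j=\bar e$ otherwise. In the blind case, exchange these two choices. Define

$$w_j=(1-\theta)\bar e+\theta\,y_{I_j}v_j ,$$

and give the pair $(b,j)$ probability $w_j(b)/\|w\|_1$. Note that $\|w\|_1\ge L$.

For $d\ge1$, the $d$-th moment tensors of $y_{I_j}v_j$ in the two cases differ by

$$\frac1Z\Big(\sum_{i=0}^k\omega_iy_i^{d-1}\Big)\big(\mathbb E\,e_{b_j}^{\otimes d}-\bar e^{\otimes d}\big).$$

The last factor vanishes for $d=1$, and the sum vanishes for $2\le d\le k$ by (9). All moments up to order $k$ therefore agree.

**Step 3 (Poisson Counts).** Put $r=(1-\theta)/(12K\theta^2R^2k^3)$. Given $w$, draw independent Poisson counts with means $rw_j(b)$. For a fixed $j$, these means have the form $\lambda_0+\delta(b)$, where

$$\lambda_0=\frac{r(1-\theta)}K,\qquad\delta=r\theta y_{I_j}v_j,\qquad\frac{\|\delta\|_2^2}{\lambda_0}\le\frac k{12}.$$

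Let $\pi_\delta$ be the corresponding product Poisson law. Direct summation gives

$$\sum_z\frac{\pi_\delta(z)\pi_{\delta'}(z)}{\pi_0(z)}=e^{\langle\delta,\delta'\rangle/\lambda_0}.$$

Let $\pi^{\rm inf}$ and $\pi^{\rm bl}$ be the two mixtures of $\pi_\delta$. Expanding the exponential and using Step 2,

$$\sum_z\frac{(\pi^{\rm inf}(z)-\pi^{\rm bl}(z))^2}{\pi_0(z)}=\sum_{d>k}\frac{\|\mathbb E^{\rm inf}\delta^{\otimes d}-\mathbb E^{\rm bl}\delta^{\otimes d}\|_2^2}{\lambda_0^d\,d!}\le4\sum_{d>k}\Big(\frac{ek}{12d}\Big)^d\le4^{1-k}.$$

By the Cauchy–Schwarz inequality, the two mixtures are within $2^{-k}$. The indices $j$ are independent, so the laws of the full arrays of counts are within $L2^{-k}\le\eta$.

**Step 4 (From Counts to Symbols).** List the counted points in uniformly random order. Given $w$, their number $Y$ is Poisson with mean at least $rL$, and they are independent samples from $w/\|w\|_1$.

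Independently mark each of $N$ positions as non-blank with probability $p$, and fill the marked positions from the list. This simulates the source unless more than $Y$ positions are marked. By Markov's inequality, that has probability at most

$$Np\;\mathbb E\frac1{Y+1}\le\frac{Np}{rL}.$$

For $N\le\eta rL/p$, the laws of the first $N$ symbols of the two sources are thus within $3\eta$. Since $R\le5/\eta^2$ and $k=O(\log L)$, this range includes $\lfloor N_0\rfloor$ for a suitable $c_0$.

**Step 5 (Conditioning).** The variable $\sum_{j:I_j\ge1}y_{I_j}$ has mean at most $\eta^2L$. It is therefore at most $\eta L$ with probability at least $1-\eta$. The squared distance between the empirical label distribution and the uniform one has mean at most $K/(4L)$. That distance is therefore at most $\eta$ with probability at least $1-\eta$.

Condition on both events. Each source law changes by at most $2\eta$, which proves property 3.

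Let $\bar w$ be obtained from $w$ by resetting every level to $0$. Then $\bar w/L$ equals $\mathsf U$ in the blind case and $(1-\theta)\mathsf U+\theta\mathsf U_{\mathbf b}$ in the informative case. Moreover,

$$\|w-\bar w\|_1\le\theta\sum_{j:I_j\ge1}(y_{I_j}+1)\le2\eta\theta L .$$

The normalized distributions are within $\|w-\bar w\|_1/L$ of each other, which proves properties 1 and 2. ∎

### B.3 Proofs of Theorem 6 and the Lower Bound in Theorem 5

Set

$$K=2M,\qquad\mathcal B=\{1/K,2/K,\dots,1\},\qquad\eta=\frac1{256M},\qquad L=\Big\lfloor\frac n{8K}\Big\rfloor .$$

For Theorem 5 take $M=1$ and $\theta=100\epsilon\le1/2$. For Theorem 6 take $\theta=1-1/(8M)$. The assumption on $n$ gives $L\ge K/\eta^3$.

**Step 1 (The MDP).** All unspecified costs are zero, and surplus actions duplicate existing ones.

A deterministic $m$-ary tree lets the policy move from $x^0$ to any of $\lfloor n/16\rfloor$ states. The $Q=m\lfloor n/16\rfloor$ actions at these states are the candidates. A candidate leads with probability $1-\tau$ to a neutral state. Otherwise it leads to a state $(b,j)$ sampled from its own distribution. These distributions are drawn independently as in Lemma 10. One uniformly chosen candidate is informative, and the others are blind. All remaining transitions are known.

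The state $(b,j)$ has constraint cost $b/3$ and leads to a state indexed by $j$ alone. From there, a deterministic $m$-ary tree, separate for each $j$, lets the policy choose a *guess* $g\in\mathcal B$. The process then moves to a state indexed by $g$, draws a final state that carries a constraint cost specified below, and terminates.

Take all trees to be layered. The first has at most $n/4$ states. The states $(b,j)$ and the guessing trees use at most $3KL$ states, and the rest uses $O(K)$. The total is at most $n$, and the hitting time is at most $2\lceil\log_mn\rceil+4$.

**Step 2 (The Risk).** Put $\ell(b,g)=2b+|b-g|\in[0,3]$. We choose the final costs so that every policy satisfies

$$\rho(\mu)=\rho_0+\tfrac1{12}\,\mathbb E^\mu\big[\ell(b,g)\,\big|\,\text{the neutral state is avoided}\big]. \tag{10}$$

*CVaR constraint.* The neutral state has cost $1/3$. After guess $g$, the final cost is $(1-g)/3$, $(1+g)/3$ or $0$, with probabilities $1/2$, $1/4$ and $1/4$. Then $\mathcal J\in[0,1]$ and

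$$\mathbb P(\mathcal J>1/3)\le\tau\le\mathbb P(\mathcal J\ge1/3),$$

so $\nu=1/3$ is always a minimizer. Given $(b,g)$,

$$\mathbb E(\mathcal J-1/3)^+=\frac{(b-g)^+}6+\frac{b+g}{12}=\frac{\ell(b,g)}{12}.$$

Thus (10) holds with $\rho_0=1/3$.

*Chance constraint.* Take $t=2/3$. Since $\ell(\cdot,g)$ is increasing, there is a random variable $Y_g\in\mathcal B\cup\{2\}$ with $\mathbb P(Y_g\le b)=\ell(b,g)/12$ for all $b\in\mathcal B$. Let the final cost be $(2-Y_g)/3$, so that $\mathcal J\ge t$ exactly when $Y_g\le b$. The neutral state leads to cost $2/3$ with probability $\tau\rho_0/(1-\tau)$ and to cost $0$ otherwise. Then (10) holds for any prescribed $\rho_0\in[0,1]$.

**Step 3 (A Feasible Markov Policy).** Let $\bar b$ be the mean of a uniform type $b$, and let

$$d_K=\max_{g\in\mathcal B}\mathbb E|b-g|=\frac{K-1}{2K}.$$

Consider the Markov policy that selects the informative candidate and guesses $b_j$ at $j$. By property 2, its conditional expected loss is at most

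$$\ell^*=2\bar b+(1-\theta)d_K+8\eta\theta .$$

Choose $\beta$ in the CVaR case, or $\rho_0$ in the chance case, so that $\beta=\rho_0+\ell^*/12$. This policy is then feasible. The data given to the learner do not depend on the random choices in Step 1.

**Step 4 (Policies with $M$ Memory States).** An $M$-state controller selects one candidate. Its guess is a function of $(b,j)$ that takes at most $M$ values for each $j$. Under $\mathsf U$ it is therefore wrong with probability at least $1/2$, and so $\mathbb E|b-g|\ge1/(4M)$.

By properties 1 and 2, its conditional expected loss is at least

$$2\bar b+\frac1{4M}-6\eta\theta\quad\text{(blind candidate)},\qquad2\bar b+\frac{1-\theta}{4M}-8\eta\theta\quad\text{(informative candidate)}.$$

Suppose that $\mu\in\Pi_M$ selects the informative candidate with probability at most $1/4$. By (10),

$$12\big(\rho(\mu)-\beta\big)\ge\frac{1-\theta/4}{4M}-(1-\theta)d_K-16\eta\theta .$$

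For Theorem 5, the right side equals $\theta/8>12\epsilon$. For Theorem 6, it is at least $1/(16M)>12\epsilon$. In both cases $\mu$ fails Definition 3.

**Step 5 (Counting Samples).** Run the learner's output through the first tree and name the candidate it selects. For a successful learner, this is the informative candidate with probability at least $9/40$.

Apply Lemmas 9 and 10 with $p=\tau$. With at most $QN_0/20$ samples, the same probability is at most $1/Q+7\eta+1/20<9/40$. The learner therefore needs

$$\Omega\Big(nm\cdot\frac{\eta^5(1-\theta)L}{\tau K\theta^2\log^3n}\Big)$$

samples. Substituting the two choices of parameters gives the two bounds. ∎

### B.4 Proof of Theorem 7

**Step 1 (The MDP).** Use $S=12\kappa$ stages and $K=S$ types, one of which is called costly. Put $\eta=\tau/(100S^2)$, $\theta=1-\eta$ and $p=1$.

Each stage has its own tree of $Q=m\lfloor n/(16S)\rfloor$ candidates and its own $L=\lfloor n/(8S^2)\rfloor$ indices $j$. One candidate per stage is informative, and the stages are generated independently. The state $(b,j)$ has constraint cost $1/S$ if $b$ is costly and $0$ otherwise. It leads to the state $j$ of that stage, where the policy either continues or stops. After stage $S$ it must stop.

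Stopping after stage $\sigma$ has objective cost $1-\sigma/S$. Set $\beta=2/S$ in the CVaR problem and $t=2/S$ in the chance-constrained problem. For large $n$, the MDP has at most $n$ states and satisfies the stated bound on the hitting time.

**Step 2 (A Feasible Markov Policy).** Select the informative candidates, and stop at $j$ exactly when $b_j$ is costly or the last stage is reached. By property 2, the law of the types and decisions is within $4S\eta$ of an ideal process that draws independent uniform types and stops at the first costly one.

The ideal process has $\mathcal J\le1/S$ and expected objective $(1-1/S)^S<0.37$. Our policy therefore has

$$V\le0.37+4S\eta,\qquad\mathbb P(\mathcal J\ge2/S)\le4S\eta\le\tau/S .$$

It satisfies the chance constraint. Taking $\nu=1/S$ shows that it also satisfies the CVaR constraint.

**Step 3 (The Learner).** Suppose that the learner uses at most $\eta QN_0$ samples, and that $n$ is large enough for $Q\ge1/\eta$. Its output is a mixture of deterministic Markov policies, each of which selects one candidate per stage.

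Apply Lemma 9 to each stage, simulating the others. The expected weight of the policies that select some informative candidate is at most $9S\eta$. With probability at least $1/2$, this weight is at most $18S\eta$. On that event, the process is within $20S\eta\le\tau/5$ of one in which every candidate has distribution $\mathsf U$. In this comparison process, the types are independent, uniform, and independent of $\sigma$.

If the objective guarantee holds, the comparison process has $\mathbb E[1-\sigma/S]\le0.47+24S\eta\le1/2$. Hence $\mathbb P(\sigma\ge S/4)\ge1/3$. The first $S/4=3\kappa$ types are all costly with probability $S^{-3\kappa}$. In the true MDP, therefore,

$$\mathbb P(\mathcal J\ge3\kappa/S)\ge\frac{S^{-3\kappa}}3-\frac\tau5>\kappa\tau .$$

It follows that $\mathbb P(\mathcal J\ge\kappa t)>\kappa\tau$ in the chance problem, and that $\mathrm{CVaR}_{1-\tau}(\mathcal J)\ge3\kappa/S>\kappa\beta$ in the CVaR problem. The learner thus fails with probability at least $1/2$. Finally, $\eta QN_0\ge c\,n^2m/\log^3n$ for some $c>0$ depending only on $\kappa$ and $\tau$. ∎

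### B.5 Proof of Theorem 4(ii)

This is a standard reduction to many bandit problems.

**Step 1 (The MDP).** Take $S=T-2$ layers, each with $\lfloor(n-1)/S\rfloor-1$ ordinary states and one failure state. The total number of ordinary states is $n'\ge(n-1)/3$. The initial state leads to a uniform ordinary state of the first layer.

Each ordinary state has one correct action, chosen independently and uniformly. The correct action leads to the failure state with probability $q$. Every other action does so with probability $(1+\theta)q$, where $\theta=100\epsilon$. Otherwise the process moves to a uniform ordinary state of the next layer, or to the target after the last layer. A failure state has $D=1$ and leads to the target. All other costs are zero.

Take $t=\beta=1$ for the chance constraint. Take $\beta=1/2$ for CVaR, in which case $\rho=\min\{1,\mathbb P(\text{failure})/\tau\}$. Define $q$ by $1-(1-q)^S=\beta\tau$. Then the correct actions form a feasible policy, $\tau/2\le Sq\le2\tau$, and $q\le1/2$.

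**Step 2 (Wrong Actions Increase the Risk).** Run a policy with failures suppressed, and let $F$ be its expected fraction of wrong actions. A path with $i$ wrong actions survives with probability at most

$$(1-\beta\tau)(1-\theta q)^i\le(1-\beta\tau)(1-i\theta q/2).$$

Hence $\mathbb P(\text{failure})\ge\beta\tau+\theta\tau F/8$. A successful output must therefore have $F\le1/10$.

For each ordinary state $x$, name the action taken at $x$ in such a run conditioned to visit $x$. This procedure does not use the unknown kernel. For a successful learner, the named action is correct with probability at least $0.81$ on average over $x$.

**Step 3 (Counting Samples).** The Kullback–Leibler divergence from one sample of a correct action to one sample of a wrong action is at most $4\theta^2q\le8\theta^2\tau/S$. By Pinsker's inequality, Lemma 9 applies at each state with

$$Q=m,\qquad\xi=\frac1{10},\qquad N_0=\frac S{400\theta^2\tau}.$$

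A learner cut off after $mN_0/20$ samples at $x$ is thus correct there with probability at most $1/2+1/10+1/20$. If the total budget is at most $n'mN_0/200$, the cutoff affects at most a tenth of the states. The average probability of being correct is then at most $3/4$, which contradicts Step 2. The learner therefore needs $\Omega(nmT/(\tau\epsilon^2))$ samples. ∎
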